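\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\size}{\|\Gamma\|}

\title{Dynamic Consistency with Instantaneous Reaction:\\
Near-$2^{|P|}W$ Time in Pseudo-Polynomial Space,\\
and Binary Weights for Networks with Few Observation Threads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Conditional Simple Temporal Network (CSTN) describes a plan whose temporal constraints depend on propositional letters observed during execution. It is $\pi$-dynamically-consistent ($\pi$-DC) if a planner that reacts instantaneously can always satisfy them. Cairo, Comin and Rizzi check this property in time $32^{|P|}W$ times a polynomial, where $P$ is the set of letters and $W$ is the largest absolute integer weight. Their algorithm uses exponential space.

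We improve this result in two ways. Fix $\eps>0$. Firstly, every CSTN can be checked in time $(2+\eps)^{|P|}W$ times a polynomial and, simultaneously, in space polynomial in the input length and $W$. For polynomially bounded weights this is polynomial space. Secondly, suppose that the observations are partitioned into polylogarithmically many threads, each ordered by the network. Then the factor $W$ can be removed: with weights in binary, the time is $(8+\eps)^{|P|}$ times a quasi-polynomial in the input length, and the space is quasi-polynomial. Both algorithms are deterministic and can output a strategy.

The second result rests on a new bound for least fixed points of monotone nonexpansive maps $\Z^N\to\{0,\dots,H\}^N$: in quasi-polynomial time, $O(N^{2+\eps}\log^2(H+2))$ evaluations of each coordinate suffice.
\end{abstract}

\section{Introduction}

Temporal networks model plans whose events must respect bounds on their distances in time. In a \emph{Simple Temporal Network}~\cite{DMP} all constraints are known beforehand, and one schedule has to satisfy them. In a \emph{Conditional Simple Temporal Network} (CSTN)~\cite{TVP,HPC12}, some events reveal the values of propositional letters, and these values decide which constraints apply. Such a network is \emph{dynamically consistent} if the planner can always succeed using only what has been revealed so far.

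Cairo, Comin and Rizzi~\cite{CCR} defined $\pi$-DC, the version of this property in which reactions take no time. Their main theorem checks it in time
\begin{equation}\label{eq:old}
O\big(|\Sigma_P|^3|A|^2|V|^2+|\Sigma_P|^4|A||V|^3|P|+|\Sigma_P|^5|V|^4|P|\big)\,W .
\end{equation}
Here $V$ is the set of time-points, $A$ is the set of constraints, and $\Sigma_P$ is the set of the $2^{|P|}$ scenarios. The algorithm keeps a copy of the network for every scenario, so its memory is exponential in $|P|$. Its time is also exponential in the bit length of the weights. This article addresses both costs.

\subsection{Contribution}

Write $n=|V|$, $k=|P|$, and $\size$ for the binary length of the network $\Gamma$. Let $\eps\in(0,1]$ be fixed.
\begin{enumerate}
\item For \emph{every} integer-weighted CSTN, $\pi$-DC can be checked in time $2^{(1+\eps)k}\,W\poly(\size)$ and space $(nW)^{O(1/\eps)}\poly(\size)$ (Theorem~\ref{thm:space}). The exponent of $|\Sigma_P|$ in~\eqref{eq:old} drops from $5$ to $1+\eps$, the dependence on $W$ stays linear, and the exponential memory disappears when $W$ is polynomially bounded. The point is that the two bounds hold together: with exponential memory, value iteration on the system of Section~\ref{sec:plans} already meets the time bound.
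\item If the letters are partitioned into $\omega$ \emph{threads}, each observed in an order forced by the network, then $\pi$-DC can be checked in time $2^{(3+\eps)k}\cdot2^{(\omega+\log\size)^{O(1)}}$, with weights in binary (Theorem~\ref{thm:binary}). The second factor also bounds the space. The planner still chooses all observation times and the interleaving of the threads.
\item The least fixed point of a monotone nonexpansive map $\Z^N\to\{0,\dots,H\}^N$ can be found with $O(N^{2+\eps}\log^2(H+2))$ evaluations of each coordinate and quasi-polynomial additional time (Theorem~\ref{thm:lfp}).
\end{enumerate}

\paragraph{Scope.} We do not obtain a small exponential base for binary weights when the order of the observations is unrestricted. The exponents hidden above grow as $\eps$ decreases, and we make no claim of practical speed.

\subsection{Motivations and Related Works}

The bound~\eqref{eq:old} builds on the reduction of dynamic consistency to mean-payoff games by Comin and Rizzi~\cite{CR15}. Hunsberger and Posenato~\cite{HP18,HP20} gave propagation algorithms that perform well in experiments; these may store exponentially many labelled constraints. Cairo and Rizzi~\cite{CR16} proved classical dynamic consistency PSPACE-complete, and Bhargava and Williams~\cite{BW} extended membership in PSPACE to richer models. Their algorithms search exhaustively over executions, and we know of no singly-exponential time bound in $k$ for them.

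In 2026, OpenAI's \emph{recursive price search} placed mean-payoff games in strongly polynomial time. We follow the account of Comin~\cite{Com}. In dimension $N$ the search makes $O(N^{60}L)$ queries, where $L$ is logarithmic in $N$ and in the numerical range. Comin lowers the exponent below $38.5$. From work of Hajiaghayi and Mittal he also derives the exponent $58.70$ for the total number of operations on mean-payoff games. Combined with~\cite{CCR}, these results remove $W$ from~\eqref{eq:old} for all networks, but the exponent of $|\Sigma_P|$ becomes far larger than $5$. Theorem~\ref{thm:binary} removes $W$ and lowers that exponent, provided the threads are few.

Small query bounds for max-norm fixed points are due to Chen, Li and Yannakakis~\cite{CLY} and to Feodorov and Haslebacher~\cite{FH}. Their time bounds for computing these queries are superpolynomial in the dimension, and too large for our recursion. Theorem~\ref{thm:lfp} lies between those results and the price search.

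Several ideas below are borrowed. Earliest strategies appear in~\cite{HPC15,CR15}, horizon bounds in~\cite{CHPR}, value iteration in~\cite{Brim}, and rounding after a shift in~\cite{CCR}. Our recursion over scenarios resembles nested decomposition in stochastic programming~\cite{Birge}. In Section~\ref{sec:search}, the recursive market of experts, the masses, the pivots and the medians all come from OpenAI's search as presented in~\cite[Section~4]{Com}. We depart from it by using experts on polylogarithmically many coordinates, created afresh in each call, and by amortizing numerical precision with a ball-growing argument in the style of~\cite{Awe}. Apart from standard facts on linear programming, the proofs are self-contained.

\section{Background}

We recall the model of~\cite{CCR}. A \emph{label} is a conjunction of literals over $P$. A \emph{scenario} is an assignment $s\in\Sigma_P=\{0,1\}^P$.

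\begin{Def}[CSTN]
A CSTN $\Gamma$ has a set $V$ of time-points, a label $L(v)$ for each $v\in V$, and distinct observation time-points $\Ob_p\in V$ for $p\in P$. It also has a set $A$ of labelled constraints $(v-u\le w,\ell)$, where $w\in\Z$ and $\ell$ implies $L(u)$ and $L(v)$. If $p$ occurs in $L(u)$, then $L(u)$ implies $L(\Ob_p)$. A time-point is \emph{required} in $s$ if $s$ satisfies its label, and $V_s^+$ is the set of such time-points. We let $W\ge1$ bound the absolute weights.
\end{Def}

\begin{Def}[$\pi$-DC]
In each scenario $s$, a \emph{$\pi$-strategy} gives every $v\in V_s^+$ a real time and a position. The required observations take the positions $1,2,\dots$ in an order compatible with their times. All other time-points take position $k+1$. The \emph{history} of $v$ in $s$ consists of the letters whose observation is required, occurs no later than $v$, and has a smaller position.

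The strategy is \emph{viable} if, in each $s$, it satisfies the constraints whose labels hold, and the history of each $u\in V_s^+$ contains the letters of $L(u)$. It is \emph{$\pi$-dynamic} if each $v\in V_s^+\cap V_{s'}^+$ has the same time and position in $s$ and $s'$ whenever $s'$ agrees with $s$ on the history of $v$ in $s$. The network is \emph{$\pi$-DC} if some $\pi$-strategy has both properties.
\end{Def}

The condition on the letters of $L(u)$ is the requirement WD2$'$ of~\cite{CCR}. Under the stricter assumption WD2 it follows from the constraints.

A \emph{cube} is the set of scenarios extending a partial assignment. The unassigned letters are \emph{free}, and fixing one of them splits the cube into two \emph{halves}. Inequalities, minima and maxima of vectors are coordinatewise. For a vector $x$ and a number $t$, the vector $x\wedge t$ has entries $\min\{x(v),t\}$. Logarithms are binary unless marked otherwise. A strategy has exponential size, so it is written to an output stream that is not counted as space.

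\section{Checking $\pi$-DC by Recursion on Cubes}

Both algorithms use the fact that the scenarios of a cube share one execution until a free letter is observed. This lets a cube communicate with the rest of the strategy through a single vector of $n$ numbers.

\subsection{A monotone system for $\pi$-DC}\label{sec:plans}

We encode a time $t$ and a position $j$ by the integer $Kt+j$. Two encodings are used:
\[
\begin{array}{lll}
\text{\emph{coarse}:}&K=k+2,&\alpha(\xi,w)=K(\lfloor \xi/K\rfloor-w);\\[2pt]
\text{\emph{fine}:}&K=2^{k+1}n(k+1),\qquad&\alpha(\xi,w)=\xi-Kw-k.
\end{array}
\]
The coarse encoding keeps the numbers small, and the fine one commutes with translations. In both, $H=KnW$ stands for ``never executed''.

\begin{Def}[Plans and solutions]
A \emph{plan} on a cube $C$ assigns a vector $x_s\in\{0,\dots,H\}^V$ to each $s\in C$. It is a \emph{solution} on $C$ if, for all $s\in C$:
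\begin{enumerate}
\item[(C1)] $x_s(v)\ge H$ for $v\notin V_s^+$;
\item[(C2)] $x_s(u)\ge\min\{H,\alpha(x_s(v),w)\}$ for each $(v-u\le w,\ell)\in A$ with $\ell$ true in $s$;
\item[(C3)] $x_s(u)\ge\min\{H,x_s(\Ob_p)+1\}$ for $u\in V_s^+$ and $p$ occurring in $L(u)$;
\item[(C4)] $x_s(v)\ge\min\{x_{s'}(v),x_{s'}(\Ob_p)+1\}$ for $v\in V$ and $p$ free in $C$, where $s'$ is $s$ with $p$ flipped.
\end{enumerate}
A plan that satisfies (C4) is called \emph{dynamic}.
\end{Def}

A solution restricts to a solution on every subcube. The constant plan $H$ is a solution. All right-hand sides are monotone, so the minimum of two solutions is a solution. Hence, for each $b\in\{0,\dots,H\}^V$, there is a least solution $x^{C,b}$ on $C$ whose vectors are all at least $b$. Our recursions compute
\[
\mu_C(b)=\min_{s\in C}x_s^{C,b}.
\]

\begin{Lem}\label{lem:cube}
Let $x$ be a plan on a cube $Q$ that has a free letter.
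\begin{enumerate}
\item[(a)] Suppose $x$ is dynamic, and let $T$ be the minimum of $x_s(\Ob_p)$ over $s\in Q$ and free $p$. Then $x_s\wedge(T+1)$ is the same for all $s\in Q$. In particular, some free $p$ has $x_s(\Ob_p)=T$ throughout $Q$.
\item[(b)] Suppose $x$ is dynamic on both halves of $Q$ given by a letter $p$. If, for some $T$, the vector $x_s\wedge(T+1)$ is the same for all $s\in Q$ and has entry $T$ at $\Ob_p$, then $x$ is dynamic on $Q$.
\end{enumerate}
\end{Lem}
\begin{proof}
(a) If $s,s'\in Q$ differ in one letter, (C4) gives $x_s\wedge(T+1)\ge x_{s'}\wedge(T+1)$. The reverse holds by symmetry, and single flips connect $Q$.

(b) Only flips of $p$ need checking. For these, the right-hand side of (C4) is $\min\{x_{s'}(v),T+1\}=\min\{x_s(v),T+1\}\le x_s(v)$.
\end{proof}

\begin{Lem}\label{lem:encode}
In either encoding, $\Gamma$ is $\pi$-DC if and only if $x=x^{\Sigma_P,0}$ satisfies $x_s(v)<H$ for all $s$ and all $v\in V_s^+$. In that case a viable and $\pi$-dynamic strategy can be produced in polynomial space with polynomially many passes over the vectors $x_s$.
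\end{Lem}
\begin{proof}
($\Rightarrow$) Take a viable and $\pi$-dynamic strategy. Call the pair (time, position) the \emph{key} of a time-point, and order keys lexicographically. The history of $v$ then consists of the letters observed with a smaller key.

Let $s,s'$ differ only in $p$, and let $v\in V_s^+$. Suppose $p$ is not in the history of $v$ in $s$. By viability $p$ does not occur in $L(v)$, so $v\in V_{s'}^+$. By $\pi$-dynamicity $v$ has the same key in $s'$. The same holds with $s$ and $s'$ exchanged. Thus the two executions coincide up to and including the key of $\Ob_p$, and they coincide entirely if $\Ob_p$ is not required.

In each scenario, round all times down. Let $t_1<t_2<\cdots$ be the distinct results, and replace $t_i$ by $\sum_{j<i}\min\{W,t_{j+1}-t_j\}$. Rounding preserves integer difference constraints. The replacement does too: a nonnegative difference does not increase, and a negative one either stays unchanged or ends up at most $-W$. The new times lie in $[0,(n-1)W]$. The new time of $v$ depends only on the old keys up to that of $v$.

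Put $x_s(v)=Kt+j<H$ if $v$ has new time $t$ and position $j$, and $x_s(v)=H$ if $v\notin V_s^+$. Since $1\le j\le k+1<K$, conditions (C1)--(C3) hold in both encodings. For (C4), we may assume that $\Ob_p$ is required, since otherwise $x_s=x_{s'}$. Then $x_s(\Ob_p)=x_{s'}(\Ob_p)$, so only the case $x_s(v)\le x_s(\Ob_p)$ matters. In this case $v$ has a smaller new time than $\Ob_p$, or it is an observation with no larger position. Either way its old key is at most that of $\Ob_p$, so $x_{s'}(v)=x_s(v)$. We have a solution whose required entries are below $H$, and the least solution inherits this property.

($\Leftarrow$) Give $v\in V_s^+$ the time $t_s(v)=\lfloor(x_s(v)-\eta)/K\rfloor$, where $\eta$ is chosen below. Order the required observations by their values in $x_s$, breaking ties by a fixed order of $P$. Required entries are below $H$, so (C2) and (C3) hold without the cap $H$.

In the coarse encoding take $\eta=0$. Then (C2) gives $t_s(v)-t_s(u)\le w$. In the fine encoding, divide the residues modulo $K$ into $2n2^k$ windows of $k+1$ consecutive residues. The plan has $n2^k$ entries, so some window contains none of their residues. Bisection finds one, counting entries in one pass per step. Let $\eta$ be its first residue. Then $x_s(v)-\eta>Kt_s(v)+k$ and $x_s(u)-\eta<Kt_s(u)+K$, whence
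\[
K\big(t_s(v)-t_s(u)\big)<x_s(v)-x_s(u)-k+K\le K(w+1).
\]
So the constraints hold in this encoding too.

For $v\in V_s^+$, every letter $p$ with $x_s(\Ob_p)<x_s(v)$ is in the history of $v$. Together with (C3), this gives viability. Now let $s'\ne s$ agree with $s$ on that history. Apply Lemma~\ref{lem:cube}(a) to the smallest cube containing $s$ and $s'$. Its value $T$ is attained in $s$, so $T\ge x_s(v)$. Hence $x_s$ and $x_{s'}$ have the same entries up to $x_s(v)$, and $v$ receives the same time and position in both.
\end{proof}

\subsection{A singly-exponential time algorithm in pseudo-polynomial space}

This subsection proves the following result, using the coarse encoding.

\begin{Thm}\label{thm:space}
For every fixed $\eps\in(0,1]$, a deterministic algorithm checks $\pi$-DC of any integer-weighted CSTN $\Gamma$ in
\[
\text{time }\ 2^{(1+\eps)|P|}\,W\poly(\size)\quad\text{ and space }\ (|V|W)^{O(1/\eps)}\poly(\size).
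\]
If $\Gamma$ is $\pi$-DC, it also outputs a viable and $\pi$-dynamic strategy within these bounds.
\end{Thm}

The algorithm stores only the first $d$ levels of a tree of observations, and solves the cubes below them recursively. The answers may change the order of the observations, and with it the tree. We need to show that few distinct subproblems arise during these changes.

\begin{Def}[Earliest tree]
Let $y$ be a plan on $C$. Its \emph{earliest tree} has root $C$ and is built downwards. At a node $Q$, let $z$ be the vector passed by the parent ($z=0$ at the root), and put
\[
u_Q=\max\Big\{z,\ \max_{s\in Q}y_s\Big\}.
\]
If $Q=\{s\}$, set $\hat y_s=u_Q$. Otherwise put
\[
T_Q=\min_{p\text{ free in }Q}u_Q(\Ob_p),\qquad z_Q=u_Q\wedge(T_Q+1).
\]
Split $Q$ on the first letter attaining $T_Q$, in a fixed order of $P$, and pass $z_Q$ to both halves. A \emph{terminal pair} $(Q,z)$ is a node at depth $d$ together with the vector passed to it.
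\end{Def}

\begin{Lem}\label{lem:tree}
The plan $\hat y$ is the least dynamic plan above $y$. Moreover, $\hat y_s\wedge(T_Q+1)=z_Q$ for every internal node $Q$ and every $s\in Q$, and $T_Q$ is nondecreasing along each branch.
\end{Lem}
\begin{proof}
Let $Q'$ be a child of $Q$. If $z_Q(v)\le T_Q$, then $z_Q(v)=u_Q(v)\ge\max_{s\in Q'}y_s(v)$, so $u_{Q'}(v)=z_Q(v)$. Otherwise $u_{Q'}(v)\ge T_Q+1$. Thus $u_{Q'}\wedge(T_Q+1)=z_Q$. If $Q'$ is internal, it follows that $T_{Q'}\ge T_Q$ and $z_{Q'}\wedge(T_Q+1)=z_Q$. Induction gives the stated identity. By Lemma~\ref{lem:cube}(b), $\hat y$ is dynamic, and clearly $\hat y\ge y$.

Let $x\ge y$ be dynamic. Suppose the vector passed to $Q$ is at most $x_s$ for all $s\in Q$. Then $u_Q\le\max_{s\in Q}x_s$. For $Q=\{s\}$ this says $\hat y_s\le x_s$. Otherwise take $T$ from Lemma~\ref{lem:cube}(a) for $x$ on $Q$. Then $T_Q\le T$, so $z_Q\le x_s\wedge(T+1)\le x_s$ for every $s\in Q$. Induction from the root gives $\hat y\le x$.
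\end{proof}

\begin{Lem}\label{lem:pairs}
Let $C$ have at least $d\ge1$ free letters. The earliest trees of any nondecreasing sequence of plans on $C$ have at most $2^d(nH+1)$ distinct terminal pairs in total.
\end{Lem}
\begin{proof}
Fix $s\in C$, and let $(Q,z)$ be the terminal pair with $s\in Q$. By Lemma~\ref{lem:tree}, the letters on the branch of $s$ come in increasing order of $\hat y_s(\Ob_p)$, with ties broken by the fixed order. Hence $z=\hat y_s\wedge(T+1)$, where $T$ is the $d$-th smallest value of $\hat y_s(\Ob_p)$ over the free letters of $C$.

This has two consequences. First, $s$ and $z$ determine the first $d$ letters, and so they determine $Q$. Second, $z$ is monotone in $y$, because $\hat y$ is. Therefore $s$ belongs to at most $nH+1$ distinct terminal pairs. Each pair covers a $2^{-d}$ fraction of $C$, and the bound follows.
\end{proof}

Put $d=\lceil\eps^{-1}\log(nH+1)\rceil$.

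\paragraph{Algorithm 1: computing $\mu_C(b)$.}
\begin{enumerate}
\item If $C$ has at most $6d$ free letters, start from the constant plan $b$. While one of (C1)--(C4) is violated, raise its left-hand side to its right-hand side. Return the minimum of the resulting vectors.
\item Otherwise, create the list $\mathcal F=\{(C,b)\}$. It represents the plan $y_s=\max\{q:(Q,q)\in\mathcal F,\ s\in Q\}$.
\item Build the first $d$ levels of the earliest tree of $y$. For every terminal pair $(Q,z)$ not met before in this call, compute and remember $\mu_Q(z)$ recursively, and add $(Q,\mu_Q(z))$ to $\mathcal F$. Repeat this step until it meets no new pair.
\item Return the minimum of $\mu_Q(z)$ over the current terminal pairs.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
\emph{Correctness.} Let $x^*=x^{C,b}$. Step~1 never exceeds $x^*$ and stops at a solution, so it computes $x^*$.

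Step~3 maintains $y\le x^*$. Indeed, by Lemma~\ref{lem:tree}, each terminal pair $(Q,z)$ has $z\le x_s^*$ on $Q$. Since $x^*$ restricts to a solution on $Q$, we get $x^{Q,z}\le x^*$ there.

When Step~3 ends, let $x$ be the union of the plans $x^{Q,z}$ over the current terminal pairs. Then $b\le x_s\le x_s^*$ for all $s$. Take one such pair, and let $Q'$ be the parent of $Q$. The vector $\mu_Q(z)$ was in $\mathcal F$ when the last tree was built, so $z\le\mu_Q(z)\le u_{Q'}$. Hence $\mu_Q(z)\wedge(T_{Q'}+1)=z$. Every free letter $p$ of $Q$ has $z(\Ob_p)\ge T_{Q'}$. Lemma~\ref{lem:cube}(a) now gives $x_s\wedge(T_{Q'}+1)=z$ for all $s\in Q$.

By Lemma~\ref{lem:tree}, it follows that $x_s\wedge(T_{Q''}+1)=z_{Q''}$ for every node $Q''$ of depth less than $d$ and every $s\in Q''$. Lemma~\ref{lem:cube}(b) shows that $x$ is a solution. Thus $x=x^*$, and Step~4 returns $\mu_C(b)$.

\emph{Complexity.} Suppose $C$ has $f$ free letters. In Step~1 each entry rises at most $H$ times. After a rise we inspect only the constraints that read that entry. There are $O(2^f(|A|+nk+n))$ constraints, each reading at most two entries, so the time is $2^fH\poly(\size)$.

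In Step~3, Lemma~\ref{lem:pairs} allows at most $2^d(nH+1)\le2^{(1+\eps)d}\le2^{2d}$ recursive calls. Up to an additive $1$, this also bounds the length of $\mathcal F$ and the number of trees. To find $\max_{s\in Q}y_s$, we scan the entries of $\mathcal F$ whose cubes meet $Q$. The work outside recursive calls is therefore at most $2^{5d}\poly(\size)\le2^f\poly(\size)$.

Recursion level $i$ has at most $2^{(1+\eps)di}$ calls, each with $k-di$ free letters. The total time is thus $2^{(1+\eps)k}H\poly(\size)$, and the space is $2^{6d}\poly(\size)$. Since $H=(k+2)nW$, these are the stated bounds.

To list the vectors of $x^{C,b}$, run the algorithm and then list recursively those of $x^{Q,z}$ for the final terminal pairs. This costs a factor of at most $k+1$ in time. Lemma~\ref{lem:encode} completes the proof.
\end{proof}

\subsection{Least fixed points with nearly quadratically many queries}\label{sec:search}

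The factor $H$ in Lemma~\ref{lem:pairs} counts unit increments. To avoid it, we search for the vectors on the first $d$ levels. Each query will cost recursive calls, so the number of queries matters much more than the work between them.

Call a map $\Phi$ \emph{monotone nonexpansive} if it preserves $\le$ and satisfies $\Phi(y+j\mathbf1)\le\Phi(y)+j\mathbf1$ for all integers $j\ge0$.

\begin{Thm}\label{thm:lfp}
Fix $\eps>0$, and let $\Phi:\Z^N\to\{0,\dots,H\}^N$ be monotone nonexpansive. A deterministic algorithm finds its least fixed point with $O(N^{2+\eps}\log^2(H+2))$ evaluations of each coordinate $\Phi_i$. Its additional time and space are $2^{(\log(N+1)+\log\log(H+4))^{O(1)}}$. The constants depend on $\eps$.
\end{Thm}

We first solve an abstract problem, and then derive the theorem.

\begin{Def}[Sign search]
Two vectors $a^+,a^-\in\Z^N\cap[-R,R]^N$ are hidden, where $R\ge1$ is an integer. For a \emph{side} $h\in\{+1,-1\}$, the \emph{error} of $y$ at $i$ is $e_i^h(y)=h(a_i^h-y_i)$. On a query $y\in\Z^N$, an oracle returns $\sigma(y)\in\{+1,-1\}^N$ such that
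\[
e_i^h(y)=\max_j e_j^h(y)\ge0\quad\Longrightarrow\quad\sigma_i(y)=h .
\]
The task is to find a real vector whose errors are all negative.
\end{Def}

\begin{Prop}\label{prop:search}
For fixed $\eps>0$, sign search can be solved deterministically with $O(N^{2+\eps}\log^2(4R))$ queries, in time $2^{(\log(N+1)+\log\log(4R))^{O(1)}}$.
\end{Prop}

\paragraph{Parameters.} Fix an integer $c\ge1+20/\eps$. Let $\nu$ be the maximum of $\lceil\log(N+1)+\log\log(4R)\rceil$ and a sufficiently large integer constant depending on $c$. Put $B=\nu^c$. Let $r$ be the least odd integer with $r\ge B\nu^3$, and let $D$ be the least positive odd integer with $(B/9)^{D/2}\ge N$. Put
\[
\kappa=\lfloor B\ln r\rfloor+1,\quad
\Delta=\lfloor2\log(N+1)\rfloor+1,\quad
J=\lceil\log(6RD+1)\rceil,\quad
\Lambda=(J+1)\Delta^2 .
\]
Finally, let $F$ be the least power of two greater than $4\Delta$.

\paragraph{Records, grids and experts.} The algorithm proposes integer vectors, called \emph{prices}. We give every price, and both hidden vectors, an extra coordinate $0$ of value $0$. The zero vector $y^0$ counts as already proposed. The \emph{records} are $\pm2R$ and all numbers $y_i-y'_{i'}$, where $y,y'$ are prices proposed so far and $0\le i,i'\le N$. Records are global and are never erased.

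A call at depth $j$ receives prices $y^1,\dots,y^j$. Its \emph{grid} $S$ consists of all sums of $2\Delta$ terms of the form $\rho+\gamma2^\ell$. Here $\rho$ is a record at the start of the call, and $\gamma,\ell$ are integers with $|\gamma|\le F$ and $0\le\ell\le J$. Zero is such a term, so $S$ contains shorter sums too.

An \emph{expert} of the call consists of:
\begin{itemize}
\item a side $h$ and a set $I\subseteq\{1,\dots,N\}$ with $|I|\le\kappa$;
\item a \emph{pivot} $(i_0,g)$ with $0\le i_0\le N$ and $0\le g\le j$;
\item integers $\beta_i\in[-2R,2R]$ for $i\in I\cup\{i_0\}$, with $\beta_{i_0}=0$, whose differences along the edges of some spanning tree on $I\cup\{i_0\}$ lie in $S+\{-1,0,1\}$.
\end{itemize}
At a vector $y$, the expert's \emph{options} are $0$ and $h(\beta_i+y^g_{i_0}-y_i)$ for $i\in I$. Its \emph{utility} $U(y)$ is the largest option. Given $v\in\{+1,-1\}^N$, option $i$ scores $hv_i$ and option $0$ scores $0$. The expert's \emph{gain} is the least score of a largest option. Equivalently, the gain is minus the one-sided derivative of $U$ at $y$ in direction $v$.

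\paragraph{Algorithm 2: $\mathrm{Search}(y^1,\dots,y^j)$.}
\begin{enumerate}
\item If $j=D$, let $u$ be the coordinatewise median of $y^1,\dots,y^D$, and return $u+\sigma(u)/2$.
\item Otherwise, list the experts and give each weight $1$. Perform $r$ rounds as follows.
\begin{enumerate}
\item Propose an integer price $y$ with $\|y\|_\infty\le2R(j+1)$ that minimizes the weighted sum of the utilities over $\mathbb R^N$.
\item Compute $x=\mathrm{Search}(y^1,\dots,y^j,y)$, and put $v=\operatorname{sgn}(x-y)$.
\item Multiply each weight by $1+\text{gain}/2$.
\end{enumerate}
\item Return the coordinatewise median of the $r$ vectors $x$.
\end{enumerate}
The main program makes $12\Lambda B+1$ successive calls at depth $0$ and returns the median of their outputs.

\paragraph{Description of Algorithm 2.} Every output has entries in $\Z+\frac12$, so $v$ has no zero entry. The price in Step~2(a) exists for the following reason. The numbers $\beta_i+y^g_{i_0}$ have absolute value at most $2R(j+1)$, so clamping $y$ to that range increases no utility. Within that range, introduce a variable for each utility, and negate it when $h=+1$. The minimization becomes a linear program with integer difference constraints and integer bounds. An optimal vertex is integral, and can be found in time polynomial in the size of the program.

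Since $y$ is a global minimizer, the weighted sum of the gains is at most $0$. Hence \emph{the total weight never increases}.

\begin{Lem}\label{lem:count}
Each call has at most $2^{r/20}$ experts. The algorithm meets the query and time bounds of Proposition~\ref{prop:search}.
\end{Lem}
\begin{proof}
We have $D\le2+2\log N/\log(B/9)$, $r\le\nu^{c+4}$ and $B/9\ge\nu^{c-1}$. Thus $r^D\le r^2N^{2+10/(c-1)}\le r^2N^{2+\eps/2}$. The number of queries is
\[
(12\Lambda B+1)r^D\le N^{2+\eps/2}\nu^{O(1)}\log(4R)=O(N^{2+\eps}\log^2(4R)).
\]
There are at most twice as many proposals as queries. So there are $2^{O(\nu)}$ records, and $\log|S|=O(\nu^2)$. Once $I$ and the pivot are fixed, $\beta$ is determined by a parent and an edge difference for each vertex other than $i_0$. The number of experts is therefore at most
\[
2(D+1)(N+1)^{\kappa+1}\big(3(\kappa+1)|S|\big)^\kappa=2^{O(B\nu^2\log\nu)} .
\]
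This is at most $2^{r/20}$ when $\nu$ is large enough. Weights have $O(r)$ bits, so the total time is $2^{O(r)}$.
\end{proof}

Next we show that the grid is usually precise enough. For each side $h$ and each $0\le\ell\le J$, define a graph $G_\ell^h$ on $\{0,\dots,N\}$. It joins $i$ and $i'$ if some current record is at distance less than $2^\ell$ from $a_i^h-a_{i'}^h$. These graphs only gain edges as the algorithm runs. They are used only in the analysis.

A vertex is \emph{$h$-unstable} in a call if its ball of some radius in $\{1,\dots,\Delta\}$, in some $G_\ell^h$, grows in size by a factor of at least $3/2$ between the start and the end of the call. Otherwise it is \emph{$h$-stable}. Two facts follow from the definition:
\begin{itemize}
\item[(S1)] A vertex that is $h$-stable in a call is $h$-stable in all its descendants.
\item[(S2)] At each depth, a vertex is $h$-unstable in at most $\Lambda$ calls.
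\end{itemize}
For (S2), the calls at one depth are disjoint in time. The vertex has $(J+1)\Delta$ balls, and each can grow by $3/2$ at most $\log_{3/2}(N+1)\le\Delta$ times.

\begin{Lem}\label{lem:stable}
Let $i,i'$ be $h$-stable in a call with grid $S$, and put $\delta=a_i^h-a_{i'}^h$. Suppose $\delta'$ compares with every element of $S$ as $\delta$ does, including equalities. Then $\delta'$ also compares as $\delta$ does with every record $\rho$ present at the end of the call.
\end{Lem}
\begin{proof}
If $i=i'$, then $\delta=0\in S$ and $\delta'=\delta$. Assume $i\ne i'$. Let $\ell\ge0$ be least with $|\delta-\rho|<2^\ell$. As $|\delta-\rho|\le6RD$, we have $\ell\le J$. At the end of the call, $ii'$ is an edge of $G_\ell^h$.

We claim that $i$ and $i'$ were at distance at most $2\Delta$ in $G_\ell^h$ at the start. Suppose not, and let $b_i(q)$ and $b_{i'}(q)$ be the initial sizes of their balls of radius $q$. The product $b_i(q)b_{i'}(q)$ starts at $1$ and is at most $(N+1)^2<2^\Delta$. So for some $q<\Delta$ neither factor more than doubles from $q$ to $q+1$. Say $b_i(q)\le b_{i'}(q)$. The final ball of radius $q+1$ around $i$ contains its initial version and the initial ball of radius $q$ around $i'$. These are disjoint, so its size is at least
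\[
b_i(q+1)+b_{i'}(q)\ge\tfrac32\,b_i(q+1).
\]
This contradicts stability, and proves the claim.

Along such a path, $\delta$ is a sum of at most $2\Delta$ numbers. Each is an initial record plus an integer offset of absolute value less than $2^\ell$. If $2^\ell\le F$, then $\delta\in S$ and $\delta'=\delta$. Otherwise, round all offsets down, or all up, to multiples of $2^\ell/F$. This gives two elements of $S$ that enclose $\delta$, and hence also $\delta'$. Therefore
\[
|\delta'-\delta|\le2\Delta\cdot2^\ell/F<2^{\ell-1}\le|\delta-\rho|.\qedhere
\]
\end{proof}

\paragraph{Thresholds and masses.} Fix a complete run. Working downwards, we declare some calls \emph{tracked}. For each side $h$, a tracked call has positive \emph{masses} on $\{1,\dots,N\}$ and an integer \emph{threshold} $t^h\ge0$. The threshold has the form $t^h=e_{i_0}^h(y^g)$, for a pivot $(i_0,g)$ whose vertex $i_0$ is $h$-stable in the call.

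A call at depth $0$ is tracked if vertex $0$ is stable in it on both sides. Its masses are all $1$, its thresholds are $0$, and its pivots are $(0,0)$. A tracked call at depth less than $D$ is \emph{sound} if, on each side, the unstable coordinates carry at most a $1/B$ fraction of the mass.

All children of a sound call are tracked. Consider a round with price $y$, and a side $h$. Let $\theta$ be the largest integer such that the stable coordinates with $e_i^h(y)\ge\theta$ carry at least a $1/B$ fraction of the mass. The round is \emph{$h$-heavy} if $\theta>t^h$. In that case the child's threshold is $\theta$, and its pivot is given by $y$ and a stable coordinate with error $\theta$. Otherwise the child inherits the threshold and the pivot. By (S1), the pivot vertex is stable in the child.

The child inherits the masses, except that the mass of $i$ is multiplied by $B$ if $e_i^h(y)$ exceeds the child's threshold. These coordinates carry less than a $2/B$ fraction of the mass, so the total at most triples. At depth $j$, therefore, each mass is at most $B^j$, and the total lies between $N$ and $3^jN$.

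A tracked call \emph{succeeds} if its output $x$ satisfies $e_i^h(x)<t^h$ for both sides and all $1\le i\le N$. Otherwise it \emph{fails}.

\begin{Lem}\label{lem:success}
Every tracked call at depth $D$ succeeds. A sound call succeeds if at most $r/20$ of its children fail.
\end{Lem}
\begin{proof}
At depth $D$, suppose the median $u$ has $e_i^h(u)>t^h$. Then at least $(D+1)/2$ of the prices $y^1,\dots,y^D$ have error greater than $t^h$ at $i$. Thresholds never decrease along a branch, so the mass of $i$ is at least $B^{(D+1)/2}>3^DN$. This is impossible. Thus all errors of $u$ are at most $t^h$. An error equal to $t^h$ is maximal and nonnegative, so the step $\sigma(u)/2$ decreases it. Every other error is at most $t^h-1$ and rises by at most $1/2$. The call succeeds.

Now take a sound call and a side $h$. Draw $\kappa$ coordinates independently, in proportion to their masses. In a given $h$-heavy round, the probability of drawing no stable coordinate with error at least the child's threshold is at most $(1-1/B)^\kappa<1/r$. Hence there is a set $I$ of at most $\kappa$ stable coordinates that contains such a coordinate for every $h$-heavy round.

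Let $(i_0,g)$ be the pivot of the call. Consider the vectors $\beta$ on $I\cup\{i_0\}$ with $\beta_{i_0}=0$ that satisfy the following condition for each pair $i,i'$, where $\delta=a_i^h-a_{i'}^h$:
\begin{itemize}
\item if $\delta\in S$, then $\beta_i-\beta_{i'}=\delta$;
\item otherwise $\delta_1+1\le\beta_i-\beta_{i'}\le\delta_2-1$, where $\delta_1<\delta<\delta_2$ are consecutive in $S$.
\end{itemize}
Since $\pm2R\in S$, these conditions define a polytope with all $|\beta_i|\le2R$. It contains the vector $(a_i^h-a_{i_0}^h)_i$. At a vertex of this polytope, the tight constraints contain a spanning tree. So a vertex is integral and defines an expert. By Lemma~\ref{lem:stable}, in every round its options are ordered exactly as the numbers $0$ and $e_i^h(y)-t^h$, $i\in I$.

Consider a round whose child succeeds, with threshold $t'$ on side $h$. Every $i$ with $e_i^h(y)\ge t'$ has $e_i^h(x)<e_i^h(y)$, so $v_i=h$. If the round is $h$-heavy, all largest options of our expert are coordinates of this kind, and its gain is $1$. If not, then $t'=t^h$ and every largest option is either such a coordinate or option $0$, so the gain is nonnegative. In any other round the gain is at least $-1$.

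Let $q$ count the $h$-heavy rounds with a successful child. The expert's final weight is at most the initial total weight. By Lemma~\ref{lem:count},
\[
(3/2)^q\,2^{-r/20}\le2^{r/20},
\]
so $q<r/5$. Over both sides, fewer than $r/20+2r/5<r/2$ rounds are heavy or have a failing child. Each remaining output has all errors below the call's own thresholds. These outputs form a majority, so the median has the same property.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
A tracked call at depth $j<D$ that is not sound has more than $N/B^{j+1}$ unstable coordinates on some side. By (S2), there are at most $2\Lambda B^{j+1}$ such calls. Let $f_j$ count the failing tracked calls at depth $j$. Lemma~\ref{lem:success} gives
\[
f_D=0,\qquad f_j\le2\Lambda B^{j+1}+\frac{20}{r}f_{j+1}.
\]
Since $r\ge40B$, we get $f_0\le4\Lambda B$. By (S2) again, at most $2\Lambda$ calls at depth $0$ are untracked. Thus a majority of the $12\Lambda B+1$ outputs have only negative errors, and so does their median. Lemma~\ref{lem:count} gives the bounds.
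\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lfp}]
Let $q$ be the least fixed point. It is also the least vector with $\Phi(q)\le q$. So for every nonempty $X\subseteq\{1,\dots,N\}$, some $i$ has $\Phi_i(q-\mathbf1_X)>(q-\mathbf1_X)_i$. As $\Phi(q-\mathbf1_X)\le q$, this $i$ lies in $X$ and $\Phi_i(q-\mathbf1_X)=q_i$. Starting from the full set, remove such coordinates one at a time. Let $\operatorname{rk}(i)\in\{1,\dots,N\}$ be the step at which $i$ is removed. Then
\[
\Phi_i(q-\mathbf1_{X_i})=q_i,\qquad\text{where }X_i=\{j:\operatorname{rk}(j)\ge\operatorname{rk}(i)\}.
\]

Define the hidden vectors by $a_i^-=Nq_i$ and $a_i^+=Nq_i-\operatorname{rk}(i)$, and let $R=N(H+1)$. To answer a query $y$ at coordinate $i$, form
\[
z_j=\lfloor y_i/N\rfloor+\lceil(y_j-y_i)/N\rceil\qquad(1\le j\le N).
\]
Answer $+1$ if $\Phi_i(z)>z_i$, and $-1$ otherwise. We check that this is a valid oracle.

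If $e_i^-(y)$ is maximal and nonnegative, then $t=z_i-q_i\ge0$ and $y_j-y_i\le N(q_j-q_i)$ for all $j$. Hence $z\le q+t\mathbf1$, and $\Phi_i(z)\le q_i+t=z_i$.

If $e_i^+(y)$ is maximal and nonnegative, then $t=q_i-1-z_i\ge0$ and $y_j-y_i\ge N(q_j-q_i)+\operatorname{rk}(i)-\operatorname{rk}(j)$ for all $j$. Ranks differ by less than $N$, so $z\ge q-\mathbf1_{X_i}-t\mathbf1$. Hence $\Phi_i(z)\ge q_i-t>z_i$.

Proposition~\ref{prop:search} returns $x$ with $N(q_i-1)<x_i<Nq_i$, and so $q_i=\lceil x_i/N\rceil$. Each query evaluates each $\Phi_i$ once. Using $\eps/2$ in the proposition absorbs the factors $\log N$.
\end{proof}

\subsection{Binary weights for networks with few threads}

\begin{Def}[Threads]
A letter $p$ \emph{precedes} $p'$ if $p$ occurs in $L(\Ob_{p'})$, or if $\Ob_p-\Ob_{p'}\le-1$ follows by summing constraints with empty labels along a path. A \emph{thread} is a sequence of distinct letters, each preceding the next.
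\end{Def}

A single letter is a thread, so every network has a partition into at most $k$ threads. A network whose observations are forced to occur one after another by constraints with empty labels has a single thread.

\begin{Thm}\label{thm:binary}
Fix $\eps\in(0,1]$. Given an integer-weighted CSTN $\Gamma$, with weights in binary, and a partition of $P$ into $\omega$ threads, a deterministic algorithm checks $\pi$-DC in
\[
\text{time }\ 2^{(3+\eps)|P|}\cdot2^{(\omega+\log\size)^{O(1)}}\quad\text{ and space }\ 2^{(\omega+\log\size)^{O(1)}},
\]
where the constants depend on $\eps$. If $\Gamma$ is $\pi$-DC, it also outputs a viable and $\pi$-dynamic strategy within these bounds.
\end{Thm}

We use the fine encoding. First, add to $\Gamma$ the implied constraints $\Ob_p-\Ob_{p'}\le-1$, with empty labels, that the threads use. By (C1)--(C3), every solution now satisfies
\begin{equation}\label{eq:thread}
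x_s(\Ob_p)\le x_s(\Ob_{p'})\qquad\text{whenever $p$ comes before $p'$ in a thread.}
\end{equation}

If $x$ is a solution and $j\ge0$, then $(x+j\mathbf1)\wedge H$ is a solution too. Hence $\mu_Q$ is monotone nonexpansive, once it is extended to $\Z^V$ by clamping its argument to $[0,H]$.

Call a letter \emph{enabled} in a cube if it is the first free letter of its thread.

\begin{Def}[Block system]
Let $C$ have $f\ge1$ free letters, let $b\in\{0,\dots,H\}^V$, and let $d\ge1$. Let $\mathcal D$ consist of the cubes reached from $C$ by fixing an enabled letter at most $\min\{d,f\}$ times. Those reached in exactly $\min\{d,f\}$ steps are the \emph{leaves}. The block system has a vector $q_Q\in\{0,\dots,H\}^V$ for each $Q\in\mathcal D$. It requires $q_C\ge b$, and $q_Q\ge\mu_Q(q_Q)$ at each leaf. For every other $Q$, every enabled $p$ with halves $Q^0,Q^1$, and $i\in\{0,1\}$, it requires
\begin{equation}\label{eq:block}
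q_{Q^i}\ge q_Q,\qquad q_Q\ge\min\{q_{Q^0},q_{Q^1}\},\qquad q_{Q^i}\ge q_{Q^{1-i}}\wedge\big(q_Q(\Ob_p)+1\big).
\end{equation}
\end{Def}

A cube of $\mathcal D$ is determined by the number of letters taken from each thread and by their values. Thus $|\mathcal D|\le(d+1)^\omega2^d$. For each coordinate, take the maximum of its right-hand sides and clamp it to $[0,H]$. This defines a monotone nonexpansive map, whose least fixed point is the least solution of the block system. Evaluating one coordinate needs at most one value of $\mu_Q$ at a leaf.

\begin{Lem}\label{lem:block}
The least solution $q$ of the block system has $q_C=\mu_C(b)$. Moreover, split $C$ repeatedly on an enabled letter that minimizes $q_Q(\Ob_p)$, until leaves are reached. Then $x^{C,b}$ is the union of the plans $x^{Q,q_Q}$ over these leaves.
\end{Lem}
\begin{proof}
Let $x^*=x^{C,b}$ and $q_Q^*=\min_{s\in Q}x_s^*$. The first two inequalities of~\eqref{eq:block} are immediate for $q^*$, and the third follows from (C4). The restriction of $x^*$ to a leaf $Q$ is a solution above $q_Q^*$, so $q_Q^*\ge\mu_Q(q_Q^*)$. Thus $q^*$ solves the block system, and $q\le q^*$.

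We show, upwards from the leaves, that the splitting rule started at any $Q\in\mathcal D$ yields a solution $x$ on $Q$ with $\min_{s\in Q}x_s=q_Q$. At a leaf this holds because $q_Q\ge\mu_Q(q_Q)\ge q_Q$.

At any other $Q$, we have $q_Q=\min\{q_{Q^0},q_{Q^1}\}$ for every enabled split. By induction and~\eqref{eq:thread}, the entries of $q_Q$ are nondecreasing along each thread. So the chosen letter $p$ minimizes $q_Q(\Ob_p)$ among \emph{all} free letters. Put $T=q_Q(\Ob_p)$. By~\eqref{eq:block},
\[
q_{Q^0}\wedge(T+1)=q_{Q^1}\wedge(T+1)=q_Q\wedge(T+1).
\]
In the solution on either half, every free observation has value at least $T$. By Lemma~\ref{lem:cube}(a), which is not needed if the half is a single scenario, $x_s\wedge(T+1)$ is constant on that half. It therefore equals $q_Q\wedge(T+1)$. Lemma~\ref{lem:cube}(b) shows that the union is a solution on $Q$, and its minimum is $q_Q$.

At $C$ we obtain a solution above $b$. It is at most $x^*$, since $q\le q^*$ at the leaves. Hence it equals $x^*$.
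\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
To compute $\mu_C(b)$, apply Theorem~\ref{thm:lfp} to the block system, and evaluate the maps $\mu_Q$ at its leaves recursively. Lemma~\ref{lem:block} gives correctness. If $C$ is a single scenario, apply Theorem~\ref{thm:lfp} directly to (C1)--(C3) and the bound $b$, in dimension $n$.

A block has dimension $N\le n(d+1)^\omega2^d$ and makes $O(N^{3+\eps}\log^2(H+2))$ recursive calls. Here $\log H=O(\size)$. Choose $d=M(\omega^2+\lceil\log\size\rceil)$ for a large integer constant $M$ depending on $\eps$. Then $\log\size\le d/M$ and $\omega\log(d+1)\le2d/\sqrt M$. So, for $M$ large enough, a block makes at most $2^{(3+2\eps)d}$ recursive calls.

The recursion has depth $\lceil k/d\rceil$, and hence $O(2^{(3+2\eps)(k+d)})$ calls in all. Each uses $2^{d^{O(1)}}$ time and space of its own. Running the algorithm with $\eps/2$ gives the stated bounds for computing $\mu_C(b)$.

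By the second part of Lemma~\ref{lem:block}, the vectors of $x^{\Sigma_P,0}$ can be listed recursively at the cost of a further factor $k+1$. Lemma~\ref{lem:encode} then gives the decision and the strategy.
\end{proof}

\section{Conclusion}

We have shown that $\pi$-DC of every integer-weighted CSTN can be checked in time $|\Sigma_P|^{1+\eps}W$, up to a polynomial factor, using pseudo-polynomial space. For networks with polylogarithmically many threads and binary weights, the time is $|\Sigma_P|^{3+\eps}$ up to a quasi-polynomial factor, and the space is quasi-polynomial.

The two algorithms handle the order of the observations differently. The first follows one order at a time, and bounds its changes through the size of the weights. The second considers all interleavings within a block, which is why it needs few threads. We leave open whether a comparably small exponent is possible for binary weights and arbitrary observation orders.

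\end{document}
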